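# Rényi complexity in finite-range lattice models

Claude

*Autonomous unpublished manuscript*

## Abstract

**In mean-field glass models, the Rényi complexities of index $m>1$ vanish together at the Kauzmann temperature $T_K$, and just above it they are proportional to $m/(m-1)$. We determine what remains of this picture in any finite dimension, for lattice models with finitely many spin values and bounded finite-range interactions, with or without independent quenched disorder. Complexities are defined through Franz-Parisi potentials at a fixed overlap. We prove that all complexities with $m>1$ have the same zero set, and that the Shannon complexity has the same threshold in the absence of phase coexistence. At a transition with no latent heat and bounded specific heat, those with $m>1$ are $O((T-T_K)^2)$. The exact law $m/(m-1)$ for the $m$-clone potentials fails wherever they are nonzero. It is nevertheless asymptotically exact as $T\to0$, for every real $m>1$, in every single-plaquette Ising model whose plaquette is not contained in a line. In these models the quenched potential exceeds the annealed one by a factor of order $1/T$.**

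## 1 Introduction

When a Gibbs measure on $N$ degrees of freedom splits into metastable states with weights $p_\alpha$, its complexity is the Shannon entropy of these weights per degree of freedom. The Rényi complexities
$$\frac{1}{N(1-m)}\log\sum_\alpha p_\alpha^m$$
are easier to measure. Kurchan and Levine [2] related them to Monasson's clones [3] and to the recurrence of patterns in real space.

Javerzat, Bertin and Ozawa [1] identified the Rényi complexities with annealed Franz-Parisi potentials [4] and computed them in several mean-field models. Three features emerged.

1. All of them vanish at the Kauzmann temperature $T_K$, where the Shannon complexity vanishes.
2. For $m>1$ they approach zero along a convex curve, which is quadratic in the random energy model (REM). The Shannon complexity vanishes linearly.
3. Between $T_K$ and a temperature $T_c(m)$ they saturate the min-entropy bound, so that
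$$\Sigma^{\rm Renyi}(m)=\frac{m}{2(m-1)}\,\Sigma^{\rm Renyi}(2).\tag{1}$$

They asked whether these features, and Eq. (1) in particular, survive in finite dimension. They also noted that little is known about the annealed potential as a substitute for the quenched one. Both questions bear on the use of Rényi complexities to locate $T_K$ in glass formers [5].

The closest rigorous results concern two clones of a short-range spin glass. For these, a kink of the free energy at zero coupling is equivalent to Edwards-Anderson order [6, 7]. For plaquette glass formers [8], duality and simulations indicate a first-order transition between two annealed clones [9, 10]. The scale of the quenched potential in such models was estimated heuristically in Ref. [11].

In this paper we address these questions for lattice models with finite spin spaces and bounded finite-range interactions. Section 2 defines the complexities at a fixed overlap $q$. Section 3 treats all models of this class. The first feature persists, provided for the Shannon case that no phases coexist (Theorem 1). The second persists as an upper bound when there is no latent heat and the specific heat is bounded (Theorem 2). Equation (1) for the $m$-clone potentials fails throughout the liquid phase (Theorem 3).

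Section 4 shows that Eq. (1) is recovered as $T\to0$ in every non-collinear plaquette model, and determines the order of the Shannon complexity there (Theorem 4). This is the hardest result. It rests on an inequality between free energy and predictability, proved in Appendix A.

## 2 Rényi complexity and Franz-Parisi potentials

### 2.1 Setting

Each site of $\Lambda=\{1,\dots,L\}^d$ carries a spin in a finite set $S$, and $N=L^d$. The energy is
$$E_\Lambda(\sigma)=\sum_{x:\,x+R\subset\Lambda}h(J_x,\sigma_{x+R}),\qquad R=\{-r,\dots,r\}^d,$$
where $h$ is bounded and the $J_x$ are independent and identically distributed. Constant $J_x$ gives a model without disorder. An overline denotes the average over $J$. The Gibbs measure is $G=G_\Lambda\propto e^{-\beta E_\Lambda}$, with normalization $Z_\Lambda$.

We fix unit vectors $v(s)$, $s\in S$, not all equal, and define the overlap
$$Q(\sigma,\tau)=\frac1N\sum_x v(\sigma_x)\cdot v(\tau_x).$$
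The letter $C$ denotes constants that do not depend on any box size and are uniform for bounded $\beta$.

We use the following standard facts.

- Adding or removing $n$ interaction terms changes logarithms of Gibbs weights by at most $Cn$.
- Any prescribed values of $n$ spins have probability at least $e^{-Cn}$.
- $N^{-1}\log Z_\Lambda$ converges in $L^1$ to a deterministic convex function $\psi(\beta)$. The same holds after adding bounded local terms to the energy.

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy [18]. We often use the variational inequality
$$D(P\|P')\ge P(f)-\log P'(e^f).\tag{2}$$

### 2.2 Rényi complexity

In finite dimension the Franz-Parisi potential is convex and has no secondary minimum. We therefore keep the overlap $q\in(0,1)$ as a resolution parameter.

For integer $m\ge2$, the $m$-annealed potential of Ref. [1] gives the *clone complexity*
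$$\Sigma_m^{\rm cl}(q)=\lim_{L\to\infty}\frac{1}{N(1-m)}\,\overline{\log G^{\otimes m}\big(Q(\sigma^a,\sigma^b)\ge q\ \text{for all }a<b\big)}.\tag{3}$$

For real $m>1$ we use correlation sums of Grassberger-Procaccia type [12]. The weight of the state containing $\tau$ is replaced by $p_q(\tau)=G(\sigma:Q(\sigma,\tau)\ge q)$, and
$$\Sigma_m(q)=\lim_{L\to\infty}\frac{1}{N(1-m)}\,\overline{\log\sum_\tau G(\tau)\,p_q(\tau)^{m-1}}.\tag{4}$$
For a mixture of well-separated states, both expressions reduce to the Rényi entropy of the weights. At $m=2$ both equal the annealed Franz-Parisi potential, in units of $T$.

The Shannon complexity is the quenched potential
$$-\frac1N\,\overline{\sum_\tau G(\tau)\log p_q(\tau)}.$$
We denote its lower and upper limits by $\Sigma_1^-(q)$ and $\Sigma_1^+(q)$. Jensen's inequality gives $\Sigma_1^-\ge\Sigma_2$.

Finally, we introduce the *reduced complexities*
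$$U_m=\frac{m-1}{m}\,\Sigma_m,\qquad U_m^{\rm cl}=\frac{m-1}{m}\,\Sigma_m^{\rm cl}.$$
Equation (1) says that they do not depend on $m$. A statement about $U$ without an index applies to each of them.

### 2.3 Variational formula

To a law $P$ of $m$ clones, or of a pair $(\sigma,\tau)$, we assign the respective cost
$$\mathcal C(P)=\frac1mD(P\|G^{\otimes m}),\qquad 
\mathcal C(P)=\frac1m\Big[D(P_\tau\|G)+(m-1)\,D(P\|G\otimes P_\tau)\Big].$$
Here $P_\tau$ is the marginal of $\tau$, and $D(P\|G\otimes P_\tau)=D(P_\sigma\|G)+I(\sigma;\tau)$. Let $\hat Q$ be the overlap averaged over pairs of clones, and set
$$u_\Lambda(q)=\frac1N\inf\Big\{\overline{\mathcal C(P)}:\ \overline{P(\hat Q)}\ge q\Big\},$$
where $P$ may depend on $J$.

Both costs are convex in $P$, so $u_\Lambda$ is convex and nondecreasing. Independent clones give $u_\Lambda(0)=0$, and identical clones give $u_\Lambda(1)\le C$.

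**Lemma 1.** *For $0<q<1$ the limits (3) and (4) exist, and $U(q)=\lim_L u_\Lambda(q)$. In particular $U$ is convex and continuous on $(0,1)$.*

*Proof.* Write $U_\Lambda$ for the reduced complexity before the limit is taken. In case (3), let $P$ be $G^{\otimes m}$ conditioned on the overlap event. In case (4), take $P_\tau\propto Gp_q^{m-1}$ and draw $\sigma$ from $G$ conditioned on $Q(\sigma,\tau)\ge q$. The average cost is $NU_\Lambda(q)$ in both cases, so $U_\Lambda(q)\ge u_\Lambda(q)$.

Conversely, fix $q'\in(q,1)$ and a box $B$ of side $\ell$. Take a nearly optimal law for $u_B(q')$, symmetrized over the clones in case (3). Tile $\Lambda$ by independent copies of it, and give fixed values to the remaining $o(N)$ spins. The resulting law $P$ has average cost at most $N(u_B(q')+C/\ell+o(1))$. By the law of large numbers, the event $A$ that all overlaps are at least $q$ satisfies $\overline{P(A)}\to1$.

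For any two measures, $-P(A)\log P'(A)\le D(P\|P')+\log2$. If $P'(A)\ge e^{-CN}$, it follows that
$$-\log P'(A)\le D(P\|P')+\log2+CN\,P(A^c).$$
In case (3) we apply this with $P'=G^{\otimes m}$. In case (4) we apply it conditionally on $\tau$, and combine it with the following instance of Eq. (2):
$$-\log G(p_q^{m-1})\le D(P_\tau\|G)-(m-1)P_\tau(\log p_q).$$
In both cases $\limsup_L U_\Lambda(q)\le u_B(q')+C/\ell$. Let $q'\downarrow q$ and take the lower limit as $\ell\to\infty$. ∎

## 3 General finite-range models

### 3.1 Common vanishing point

Let $G_B^b$ be the Gibbs measure in a cavity $B$ of side $\ell$ with boundary condition $b$, as in the point-to-set construction [13]. Define
$$\chi_B(b)=\frac1{|B|}\sum_{x\in B}\big|G_B^b(v(\sigma_x))\big|^2,\qquad q_\ell=\overline{\max_b\chi_B(b)}.$$
Since every spin value has probability at least $e^{-C}$, we have $\sup_\ell q_\ell<1$.

Let $\Phi_\ell(\sigma)=\sum_x\chi_{B+x}(\sigma)$, where the sum runs over the cavities whose $2r$-neighbourhood lies in $\Lambda$. We call $\beta$ *regular* if, for every $\ell$, the function
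$$F_\ell(t)=\lim_L N^{-1}\,\overline{\log G(e^{t\Phi_\ell})}$$
is differentiable at $t=0$. This holds whenever the free energy is differentiable with respect to all local couplings, which is the thermodynamic meaning of the absence of phase coexistence.

**Theorem 1.** *The limit $q_{\rm EA}(\beta)=\lim_\ell q_\ell$ exists and is upper semicontinuous in $\beta$. Let $0<q<1$.*

*(a) Each $\Sigma_m(q)$ with real $m>1$, and each $\Sigma^{\rm cl}_m(q)$, vanishes if and only if $q\le q_{\rm EA}$.*

*(b) If $q>q_{\rm EA}$, then $\Sigma_1^-(q)>0$. If $q<q_{\rm EA}$ and $\beta$ is regular, then $\Sigma_1^+(q)=0$.*

For $m=2$, part (a) is a large-deviation form of the results of Refs. [6, 7].

*Proof.* (a) Draw all clones independently from $G_B^b$, with $b$ maximizing $\chi_B$. The mean overlap is $q_\ell$ and the cost is at most $C\ell^{d-1}$. By Lemma 1, $U(q)=0$ for $q\le\limsup_\ell q_\ell$.

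For the converse, place in $\Lambda$ a grid of cavities of side $\ell$, separated by corridors of width $2r$. The corridors occupy a fraction at most $2rd/\ell+o(1)$ of the sites. Condition two independent clones on their corridor spins. Their overlaps in different cavities are then independent. By Cauchy-Schwarz, the mean overlap in a cavity $B$ is at most $\max_b\chi_B(b)$. The average of these maxima over the grid tends to $q_\ell$ in probability. Hoeffding's inequality therefore gives
$$U_2(q)\ge\frac{(q-q_\ell-4rd/\ell)_+^2}{4(\ell+2r)^d}.\tag{5}$$
Comparing the costs in Lemma 1 gives $mU\ge2\min(1,m-1)\,U_2$ for the other indices.

The two bounds imply that $\lim_\ell q_\ell$ exists and equals $\inf_\ell(q_\ell+4rd/\ell)$. They also prove (a). Each $q_\ell$ is continuous in $\beta$, which gives semicontinuity.

(b) The first claim follows from $\Sigma_1^-\ge\Sigma_2$. For the second we show that typical boundary conditions freeze a cavity as well as the best ones do.

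Let $P=G_\Lambda^b$ with $b$ maximizing $\chi_\Lambda$. The Markov property and Jensen's inequality give
$$P(\chi_{B+x})\ge\frac1{|B|}\sum_{y\in B+x}|P(v(\sigma_y))|^2 .$$
Hence $\overline{P(\Phi_\ell)}\ge N(q_{\rm EA}-o(1))$. Since $D(P\|G)=o(N)$, Eq. (2) with $f=t\Phi_\ell$ and $t\downarrow0$ yields $F_\ell'(0)\ge q_{\rm EA}$.

Fix $\eta>0$ with $q<q_{\rm EA}-3\eta$. Chernoff's bound with a small negative $t$ now shows that $\Phi_\ell(\tau)\ge N(q_{\rm EA}-\eta)$ with probability tending to one over $J$ and $\tau\sim G$. On this event, one of the $(\ell+2r)^d$ translates of the grid has average $\chi_B(\tau)$ at least $q_{\rm EA}-2\eta$.

For a fixed translate, draw $\sigma$ from $G$ conditioned to agree with $\tau$ on the corridors. Given the corridors, $\sigma$ and $\tau$ are independent samples in each cavity. By Hoeffding's inequality, with probability tending to one, their overlap is at least the grid average of $\chi_B(\tau)$ minus $\eta$. There are finitely many translates, and agreement on the corridors has probability at least $e^{-CN/\ell}$. Therefore $p_q(\tau)\ge\frac12e^{-CN/\ell}$ with probability tending to one.

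Since $p_q\ge e^{-CN}$ always, $\Sigma_1^+(q)\le C/\ell$. Let $\ell\to\infty$. ∎

### 3.2 Approach to the Kauzmann temperature

We define the transition at resolution $q$ by
$$\beta_K=\inf\{\beta:q_{\rm EA}(\beta)\ge q\}.$$
At a Kauzmann transition $q_{\rm EA}$ jumps, and every $q$ inside the jump gives the same $\beta_K$. By Theorem 1, all complexities are positive for $\beta<\beta_K$. If $\beta_K$ is finite, then $q_{\rm EA}(\beta_K)\ge q$ by semicontinuity.

**Theorem 2.** *If $\beta<\beta_K<\infty$, then*
$$U(q;\beta)\le\psi(\beta)-\psi(\beta_K)+(\beta_K-\beta)\,\psi'(\beta_K^+).\tag{6}$$
*If there is no latent heat, meaning that $\psi$ is differentiable at $\beta_K$, the right side is $o(\beta_K-\beta)$. If moreover $\psi'$ is $K$-Lipschitz on $[\beta,\beta_K]$, then*
$$0<\Sigma_m(q),\ \Sigma_m^{\rm cl}(q)\le\frac{m}{m-1}\,\frac K2\,(\beta_K-\beta)^2 .\tag{7}$$

*Proof.* Draw all clones independently from $G^b_\Lambda$ at inverse temperature $\beta_K$, with $b$ maximizing $\chi_\Lambda$ at that temperature. The mean overlap tends to $q_{\rm EA}(\beta_K)\ge q$. The cost at inverse temperature $\beta$ is
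$$\log Z_\Lambda(\beta)-\log Z_\Lambda(\beta_K)+(\beta_K-\beta)\,(\log Z^b_\Lambda)'(\beta_K)+O(L^{d-1}).$$
By convexity, the derivative is at most the difference quotient of $\log Z_\Lambda^b$ over $[\beta_K,\beta_K+\eta]$. In that quotient $Z_\Lambda^b$ can be replaced by $Z_\Lambda$ with an error $O(L^{d-1}/\eta)$, uniformly in $b$. Letting $L\to\infty$ and then $\eta\downarrow0$ proves Eq. (6) at every overlap below $q$, and so at $q$ by continuity. The other claims follow by integrating $\psi'$. ∎

For the REM, the right side of Eq. (6) is exactly the min-entropy found in Ref. [1]. The mean-field expression is thus an upper bound for every model of our class.

It follows that if the Shannon complexity vanishes linearly at a transition without latent heat, as random first-order theory predicts, then $\Sigma_2/\Sigma_1^-\to0$. The annealed potential finds the right temperature, but it cannot approximate the size of the quenched one.

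There is also a consequence for lengths. Under the assumptions of Eq. (7), any $\ell$ with $q_\ell+4rd/\ell\le q-\delta$, where $\delta>0$, satisfies
$$(\ell+2r)^d\ge\frac{\delta^2}{2K(\beta_K-\beta)^2}$$
by Eq. (5). The exponent $2/d$ of Ref. [14] is therefore a lower bound for the point-to-set length with worst-case boundary conditions. This is analogous to the bound of Ref. [15], but it needs no disorder.

### 3.3 Absence of exact saturation

**Theorem 3.** *Let $0<q<1$. For every integer $m\ge2$,*
$$U^{\rm cl}_{m+1}(q)\ge U^{\rm cl}_m(q)+\kappa\,U^{\rm cl}_m(q)^2 .$$
*For every real $m\in(1,2)$,*
$$U_2(q)\ge U_m(q)+\kappa\,U_m(q)^2 .$$
*Here $\kappa>0$ depends only on the model, $m$, $q$ and an upper bound for $\beta$. Consequently, whenever $q>q_{\rm EA}$, Eq. (1) at resolution $q$ fails for $\Sigma_m^{\rm cl}$ with every $m\ge3$, and for $\Sigma_m$ with every $m\in(1,2)$.*

Saturation would require coupled clones to share no extensive information. Local fluctuations prevent this, much as they enforce strict convexity of the pressure [16].

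*Proof.* Let $u$ and $\tilde u$ be the functions $u_\Lambda$ for $m$ and $n=m+1$ clones. Let $\lambda$ be a subgradient of $u$ at $q$. Since $u(0)=0$ and $u(1)\le C$,
$$u(q)\le\lambda\le C/(1-q).$$
Put $\mathcal L(P)=\overline{\mathcal C(P)}/N-\lambda\big(\overline{P(\hat Q)}-q\big)$. Every law of $m$ clones has $\mathcal L\ge u(q)$. Among laws of $n$ clones, $\mathcal L$ is minimized by
$$P^*\propto G^{\otimes n}\,e^{n\lambda N\hat Q}.$$
Hence $\tilde u(q)\ge\mathcal L(P^*)$.

Let $D_k$ be the relative entropy of $k$ clones of $P^*$ with respect to $G^{\otimes k}$, and let $\Delta_k=D_k-D_{k-1}$. By exchangeability,
$$\Delta_k-\Delta_{k-1}=I(\sigma^1;\sigma^2\mid\sigma^3,\dots,\sigma^k)\ge0.$$
Writing $\mathcal I=\Delta_n-\Delta_m$, we get
$$\frac{D_n}{n}-\frac{D_m}{m}=\frac1{nm}\sum_{k\le m}(\Delta_n-\Delta_k)\ge\frac{\mathcal I}{n}.$$
Discarding one clone preserves the mean overlap. Therefore
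$$\tilde u(q)\ge u(q)+\frac{\overline{\mathcal I}}{nN}.\tag{8}$$

To bound $\mathcal I$, let $\Gamma=\Lambda\cap(2r+1)\mathbb Z^d$. No interaction term contains two sites of $\Gamma$. Condition on $\sigma^3,\dots,\sigma^n$, and on $\sigma^1,\sigma^2$ outside $\Gamma$. The pairs $(\sigma^1_x,\sigma^2_x)$, $x\in\Gamma$, are then independent, with laws
$$P_x(s,s')\propto f_x(s)\,g_x(s')\,e^{\varepsilon\,v(s)\cdot v(s')},\qquad\varepsilon=\frac{2\lambda}{n-1}.$$
The factors $f_x$ and $g_x$ are bounded above and below by positive constants.

Choose $s,s'$ with $v(s)\ne v(s')$. Then
$$P_x(s,s)P_x(s',s')-P_x(s,s')P_x(s',s)\ge\kappa_1\lambda$$
for a constant $\kappa_1>0$. This determinant vanishes for product laws. By Pinsker's inequality, $D(P_x\|P')\ge\kappa_2\lambda^2$ for every product law $P'$.

Given $\sigma^3,\dots,\sigma^n$, the mutual information is the relative entropy of $(\sigma^1,\sigma^2)$ with respect to the product of its marginals. Expand it by the chain rule, revealing first the spins outside $\Gamma$ and then the sites of $\Gamma$ one at a time. At each such site the reference conditional law is a product. Thus $\mathcal I\ge\kappa_2\lambda^2|\Gamma|$. Inserting this in Eq. (8), using $\lambda\ge u(q)$ and letting $L\to\infty$ proves the first inequality.

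For the second, let $u$ correspond to $\Sigma_m$ and $\tilde u$ to $n=2$ clones. The two costs of the symmetric law $P^*$ are
$$D_1+\frac{m-1}{m}\,\mathcal I\qquad\text{and}\qquad D_1+\frac12\,\mathcal I,$$
where $\mathcal I=I(\sigma^1;\sigma^2)$. Their difference is $(2-m)\mathcal I/(2m)$, and the same argument applies. ∎

## 4 Plaquette models

### 4.1 Definition of the model

Let $\mathcal P\subset\mathbb Z^d$ be a finite set that is not contained in a line. We take the first axis parallel to an edge of its convex hull, which can always be arranged by a change of lattice basis.

The spins are $\sigma_x=\pm1$, with $v(\sigma_x)=\sigma_x$. There is a *defect* at $x$ when $\prod_{y\in\mathcal P}\sigma_{x-y}=-1$, and the energy is the number of defects. Examples are the triangular and square plaquette models in two dimensions and the square pyramid model in three [8, 10].

Up to boundary terms the defects are independent (see Appendix A.1). Thus $\psi(\beta)=\log(1+e^{-\beta})$, and the defect density is $c=1/(1+e^\beta)$. The Rényi entropy per site of the defect gas is
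$$s_m(c)=\frac{\log\big(c^m+(1-c)^m\big)}{1-m},$$
with Shannon limit $s_1(c)\sim c\log(1/c)$.

### 4.2 Rényi complexity

**Theorem 4.** *For every such $\mathcal P$ and every $\delta>0$ there are $\gamma,c_0>0$ for which the following holds. For all $c<c_0$, $q\in(\delta,1)$ and real $m>1$,*
$$\min\Big\{\frac{m}{m-1}(q-\delta)\,c,\ \ \gamma\,c\log\frac1c\Big\}\le\Sigma_m(q)\le q\,s_m(c).\tag{9}$$
*For all integers $m\ge2$,*
$$(q-\delta)\,c\le U_m^{\rm cl}(q)\le-q\log(1-c).\tag{10}$$
*The Shannon complexity satisfies*
$$\gamma\,c\log\frac1c\le\Sigma_1^-(q)\le\Sigma_1^+(q)\le s_1(c).\tag{11}$$

Since $s_m(c)\le-\frac m{m-1}\log(1-c)$, for fixed $q\in(0,1)$ we obtain
$$\Sigma_m(q)=\frac{m}{m-1}\,q\,e^{-\beta}\,(1+o(1))\qquad\text{as }\beta\to\infty\text{ and }(m-1)\beta\to\infty .$$
The same holds for $\Sigma_m^{\rm cl}$. So Eq. (1) is asymptotically exact.

If instead $(m-1)\beta\to0$, then $U_m\le(m-1)s_1(c)=o(c)$, and saturation is lost. The crossover takes place at a temperature of order $m-1$. It is the counterpart, for $T_K=0$, of the REM freezing line $T_c(m)-T_K=(m-1)T_K$.

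Finally, Eqs. (9) and (11) show that the ratio of the quenched to the annealed potential lies between two positive multiples of $\beta$. This confirms the order of magnitude proposed in Ref. [11].

The lower bounds all come from one inequality. It says that with little information one can predict a fraction $q$ of the spins only by paying the free energy needed to empty a fraction $q$ of space of defects.

**Lemma 2.** *For every $\delta>0$ there are $\gamma,c_0>0$ such that the following holds for $c<c_0$ and all sufficiently large $L$. Let $\tau$ be a random configuration with any law $P_\tau$, and let $X$ be a discrete random variable with $I(\tau;X)\le\gamma Nc\log(1/c)$. Then*
$$\frac1N\sum_x\mathbb E\,\big|\mathbb E[\tau_x\mid X]\big|\le\frac{D(P_\tau\|G)}{cN}+\delta .\tag{12}$$

*Proof of Theorem 4.* For the upper bounds, let all clones be equal, with common law proportional to $G^m$. The cost is
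$$-\frac1m\log\sum_\tau G(\tau)^m=N\,\frac{m-1}{m}\,s_m(c)+o(N).$$
Convexity gives $u_\Lambda(q)\le q\,u_\Lambda(1)$, which proves the upper bounds in Eqs. (9) and (10). The upper bound in Eq. (11) follows from $p_q(\tau)\ge G(\tau)$.

Now let $P$ be any law of $(\sigma,\tau)$ with $P(Q)\ge q$. We have
$$\frac{m}{m-1}\,\mathcal C(P)=\frac{D(P_\tau\|G)}{m-1}+D(P_\sigma\|G)+I(\sigma;\tau).$$
If $I(\sigma;\tau)>\gamma Nc\log(1/c)$, this is at least $N$ times the second entry of the minimum in Eq. (9). Otherwise Lemma 2 applies with $X=\sigma$. Since $\mathbb E[\sigma_x\tau_x]\le\mathbb E|\mathbb E[\tau_x|\sigma]|$, it gives $D(P_\tau\|G)\ge(q-\delta)cN$. Exchanging $\sigma$ and $\tau$ gives the same bound for $D(P_\sigma\|G)$. Lemma 1 then proves Eq. (9).

After decreasing $c_0$ so that $\gamma\log(1/c_0)\ge2$, the case $m=2$ reads $U_2\ge(q-\delta)c$. Theorem 3 gives $U_m^{\rm cl}\ge U_2$, which proves Eq. (10).

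For Eq. (11), draw $\tau$ from $G$, and draw $\sigma$ from $G$ conditioned on $Q(\sigma,\tau)\ge q$. The finite-volume quenched potential equals $[D(P_\sigma\|G)+I(\sigma;\tau)]/N$. Here $D(P_\tau\|G)=0$ and $q>\delta$, so Eq. (12) with $X=\sigma$ is violated. Hence $I(\sigma;\tau)>\gamma Nc\log(1/c)$. ∎

### 4.3 Special case of a collinear plaquette

The assumption on $\mathcal P$ cannot be dropped. For the Ising chain, the product of two clones is a Markov chain with flip probability $2c(1-c)$. In a field $2cx$, the logarithm of the leading eigenvalue of its transfer matrix is $2c(\sqrt{1+x^2}-1)+O(c^2)$. A Legendre transform gives
$$\Sigma_2(q)\sim2c\big(1-\sqrt{1-q^2}\big),$$
which is strictly below $2qc$.

## 5 Conclusion and discussion

For lattice models with finite spin spaces and bounded finite-range interactions, the Rényi complexities with $m>1$ detect the same transition as the Shannon complexity, provided no phases coexist. They do not measure its size. Without latent heat they vanish faster than linearly, so they should not be extrapolated to $T_K$ along a straight line.

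The saturation law (1) for the $m$-clone potentials is never exact in the liquid. In non-collinear plaquette models it is nevertheless the correct leading behaviour at low temperature, and a crossover takes the place of the mean-field transition at $T_c(m)$.

Several questions remain. We have not proved that any model has a Kauzmann transition at positive temperature, and Theorem 2 gives only an upper bound near such a transition. We do not know whether Eq. (1) becomes asymptotically exact there. For plaquette models we have determined the Shannon complexity only up to a constant factor. Continuum liquids and indices $m<1$ are not covered.

## Appendix A: Proof of Lemma 2

We reveal the defects in order and let an observer look at a sparse random sample of the spins. Where the observer can predict the spins, a new defect leaves a visible change of sign, which locates it. Each such event adds of order $\log(1/c)$ to the observer's uncertainty about the spins. The sample is too sparse to remove this uncertainty, so defects must avoid the predictable region.

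We prove Eq. (12) with $6\delta$ in place of $\delta$, for $\delta<1/4$. Set
$$k=\lceil4\delta^{-4}\rceil,\qquad M=\lfloor c^{-1/(2k)}\rfloor,\qquad\eta=\frac{\delta}{\log(1/\delta)},\qquad a=\eta\,c\log M,\qquad\gamma=\frac{\eta\delta^2}{5k}.$$
For small $c$, the hypothesis implies $I(\tau;X)\le a\delta^2N/2$. Let $\theta$ be the left side of Eq. (12). Terms $o(N)$ refer to $L\to\infty$ at fixed $c$. Terms $o(1)$ vanish when $L\to\infty$ and then $c\to0$. Both are uniform in the law of $(\tau,X)$.

### A.1 Sequential description

A *row* is a line parallel to the first axis. Translate $\mathcal P$ so that its chosen edge starts at the origin and points in the positive direction. Since an edge is an exposed face, there is a linear function $\varphi$ on the lattice $\mathbb Z^{d-1}$ of rows that is positive on every other row meeting $\mathcal P$. A small perturbation makes $\varphi$ injective. We order the rows by $\varphi$, and each row from left to right.

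Write $\tau_x=(-1)^{s_x}$, with $s=0$ outside $\Lambda$, and define
$$n_x=\sum_{y\in\mathcal P}s_{x-y}\pmod 2,\qquad x\in\Lambda .$$
The map $s\mapsto n$ is unitriangular, hence bijective. Let $G^\circ$ be the law under which the $n_x$ are independent Bernoulli$(c)$ variables. It differs from $G$ by boundary terms, so
$$\mathcal D:=D(P_\tau\|G^\circ)=D(P_\tau\|G)+o(N).$$
As $\theta\le1$, we may assume $\mathcal D\le cN$. Equation (2) with $f=\sum_xn_x$ then gives
$$\mathbb E\sum_xn_x\le e\,cN.\tag{13}$$

The points of $\mathcal P$ on the chosen edge define a nonconstant polynomial $p(z)$ over $\mathbb F_2$ with $p(0)=1$. It divides $1+z^\nu$ for some $\nu\ge1$. The quotient has degree less than $\nu$ and constant term $1$, so the series $1/p(z)$ has coefficient $1$ at every multiple of $\nu$. Consequently:

> Adding a defect at $x$ leaves all earlier spins unchanged and flips the spins at $x,\ x+\nu e_1,\ x+2\nu e_1,\dots$

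Cut each row into *windows* of $w=\nu M^k$ sites, so that $cw$ and $aw$ are $o(1)$. A row may end with an incomplete window. Incomplete windows cover $o(N)$ sites, and we use them only in the entropy balance. Enumerate the windows in order as $W_1,W_2,\dots$, and let $n_j$ be the restriction of $n$ to $W_j$.

The *state* $Y_j$ before window $j$ is a binary field on the unfinished rows, including the current one. Its value at $x$ is the sum of those terms $s_{x-y}$, $y\in\mathcal P$, that lie in finished rows, plus $n_x$ if $x$ lies in a window already processed. Processing window $j$ replaces $Y_j$ by $Y_j^+=Y_j+n_j$.

Dividing the current row of $Y_j^+$ by $p$ gives the true spins on $W_j$. Doing the same with $Y_j$ gives the *provisional* spins $\tau^\circ$, which are the spins that would result from $n_j=0$.

When a row $\rho$ is finished, its contributions are added to later rows and its own entries are deleted. Almost no information is lost in this step. Let $\rho_*$ be the row meeting $\mathcal P$ with the largest $\varphi$. Then $\rho_*\ne0$, because $\mathcal P$ is not collinear.

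Before the step, the state vanishes on row $\rho+\rho_*$. Afterwards it equals there the product of row $\rho$ of $s$ with a fixed nonzero Laurent polynomial, truncated to $\Lambda$. The new state therefore determines row $\rho$ of $s$ up to a bounded number of bits. Together with that row, it determines the old state. For the $O(L^{d-2})$ rows with $\rho+\rho_*$ outside $\Lambda$, at most $L$ bits are lost. The total loss is $O(L^{d-1})=o(N)$.

### A.2 Replacing $X$ by sparse observations

After each complete window, with probability $aw$, we observe the spin at one uniformly chosen site of that window. These choices are independent of each other and of $(\tau,X)$. Let $\mathcal F_j$ record the positions and values observed before window $j$.

As in the pinning lemma [17], data processing and the chain rule give
$$I(\tau;X)\ge a\sum_j\sum_{x\in W_j}I(\tau_x;X\mid\mathcal F_j),$$
where the sum is over complete windows. By Jensen's and Pinsker's inequalities,
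$$\mathbb E\big|\mathbb E[\tau_x|X]\big|\le\mathbb E\big|\mathbb E[\tau_x|X,\mathcal F_j]\big|\le\mathbb E\big|\mathbb E[\tau_x|\mathcal F_j]\big|+\sqrt{2I(\tau_x;X\mid\mathcal F_j)} .$$
The sum of the square roots over $x$ is at most $\delta N$.

For $x\in W_j$, let $\zeta_x\in\{\pm1\}$ be the sign of $\mathbb E[\tau_x|\mathcal F_j]$, and put $g_x=\zeta_x\tau_x^\circ$. We have $\tau^\circ=\tau$ on $W_j$ unless $n_j\ne0$. By Eq. (13), the expected fraction of sites lying in such windows is at most $ecw$. Hence
$$\frac1N\sum_x\mathbb E g_x\ge\theta-\delta-o(1).\tag{14}$$

### A.3 Locating a defect

Each complete window consists of $\nu$ arithmetic progressions of step $\nu$ and length $M^k$. For $0\le l\le k$, cut each progression into blocks of $M^l$ consecutive terms. Let $g^{(l)}_x$ be the mean of $g$ over the block containing $x$.

The differences $g^{(l)}-g^{(l+1)}$ are orthogonal, and $|g|=1$. So some deterministic $l<k$ satisfies
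$$\frac1N\sum_x\mathbb E\big|g_x^{(l)}-g_x^{(l+1)}\big|\le k^{-1/2}\le\delta^2/2.\tag{15}$$
Call the blocks of levels $l$ and $l+1$ *small* and *large*. Number the small blocks of a large block from $1$ to $M$.

We call small block $i$ *exposed* if $g$ has positive sum on every nonempty run of consecutive small blocks, inside the same large block, that ends at $i-1$ or starts at $i+1$. Let $A_j\subset W_j$ be the union of the exposed blocks. It is a function of $(Y_j,\mathcal F_j)$.

**Many sites are exposed.** Since $g\le1$, Eq. (14) shows that the large blocks with mean at least $\delta$ cover an expected fraction at least $\theta-2\delta-o(1)$ of $\Lambda$. In such a large block, an unexposed small block is adjacent to a run on which $|g^{(l)}-g^{(l+1)}|$ has mean at least $\delta$.

For a nonnegative sequence, the number of starting points of runs with mean at least $\delta$ is at most the sum of the sequence divided by $\delta$. This follows by covering those points greedily with disjoint runs. The same holds for end points. By Eq. (15), the unexposed blocks remove an expected fraction at most $\delta$. Therefore
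$$\frac1N\sum_j\mathbb E|A_j|\ge\theta-3\delta-o(1).\tag{16}$$

**A defect at an exposed site can be located.** In each large block, let $S(t)$ be the sum of $\zeta_x\tau_x$ over its first $t$ small blocks, for $0\le t\le M$. Let $t_*$ be the first maximizer. Let $K_j\subset W_j$ be the union, over the large blocks, of the small blocks $t_*$ and $t_*+1$, where these exist. Then $K_j$ is a function of $(Y_j^+,\mathcal F_j)$, and $|K_j|\le2w/M$.

Let $\mathcal E_j$ be the event that $W_j$ contains exactly one defect and that it lies in $A_j$. Suppose this defect lies in small block $i$. By Section A.1, $\zeta\tau$ equals $g$ on the preceding small blocks of its large block, and $-g$ on the following ones. Since block $i$ is exposed, $S(t)<S(i-1)$ for $t<i-1$, and $S(t)<S(i)$ for $t>i$. Thus $t_*\in\{i-1,i\}$. On $\mathcal E_j$, the defect therefore lies in $K_j$.

### A.4 Entropy balance

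Let $\pi_j$ be the product Bernoulli$(c)$ law on $W_j$, and define
$$D_j^-=\mathbb E\,D\big(\mathrm{Law}(n_j\mid Y_j,\mathcal F_j)\,\|\,\pi_j\big),\qquad 
D_j^+=\mathbb E\,D\big(\mathrm{Law}(n_j\mid Y_j^+,\mathcal F_j)\,\|\,\pi_j\big).$$
The pair $(Y_j,\mathcal F_j)$ is a function of $n_1,\dots,n_{j-1}$ and the independent observation positions. Convexity and the chain rule give
$$\sum_jD_j^-\le\mathcal D.\tag{17}$$

The pairs $(Y_j,n_j)$ and $(Y_j^+,n_j)$ determine each other. Hence
$$H(Y_j^+|\mathcal F_j)-H(Y_j|\mathcal F_j)=H(n_j|Y_j,\mathcal F_j)-H(n_j|Y_j^+,\mathcal F_j)=D_j^+-D_j^- .$$
The conditional entropy of the state is zero at the start and at the end. An observation step lowers it by at most $aw\log2$. The ends of rows lower it by $o(N)$ in total, by Section A.1. Summing over $j$ and using Eq. (17),
$$\sum_jD_j^+\le\mathcal D+aN\log2+o(N)\le(c+a)N+o(N).\tag{18}$$

Apply Eq. (2) conditionally on $(Y_j^+,\mathcal F_j)$, with $f$ equal to $\log M$ times the indicator that $K_j$ contains a defect. Under $\pi_j$ this event has probability at most $2cw/M$. By Section A.3 it contains $\mathcal E_j$. Therefore
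$$D_j^+\ge\mathbb P(\mathcal E_j)\log M-2cw .$$
Together with Eq. (18), this gives
$$\sum_j\mathbb P(\mathcal E_j)\le\frac{(3c+a)N+o(N)}{\log M}=(\eta+o(1))\,cN.\tag{19}$$

Next apply Eq. (2) conditionally on $(Y_j,\mathcal F_j)$, with $f=-\log(1/\delta)\,\mathbf 1_{\mathcal E_j}$. Under $\pi_j$ the event $\mathcal E_j$ has probability $c(1-c)^{w-1}|A_j|$. Using $-\log(1-y)\ge y$, we find
$$D_j^-\ge(1-\delta)(1-cw)\,c\,\mathbb E|A_j|-\log(1/\delta)\,\mathbb P(\mathcal E_j).$$
Summing over $j$ and inserting Eqs. (16), (17) and (19),
$$\frac{\mathcal D}{cN}\ge(1-\delta)(\theta-3\delta)-\delta-o(1)\ge\theta-5\delta-o(1).$$
For small $c$ and large $L$, this is Eq. (12) with $6\delta$ in place of $\delta$. ∎

## References

[1] N. Javerzat, E. Bertin and M. Ozawa, *Rényi complexity in mean-field disordered systems*, arXiv:2411.19817.

[2] J. Kurchan and D. Levine, *Order in glassy systems*, J. Phys. A **44**, 035001 (2011).

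[3] R. Monasson, Phys. Rev. Lett. **75**, 2847 (1995).

[4] S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).

[5] N. Javerzat, G. Jung, J. Kurchan and M. Ozawa, *Entropy of liquids and glasses from recurring structural patterns*, arXiv:2605.29945.

[6] A. C. D. van Enter and R. B. Griffiths, *The order parameter in a spin glass*, Commun. Math. Phys. **90**, 319 (1983).

[7] C. Itoi, H. Mukaida and H. Tasaki, *Griffiths-type theorems for short-range spin glass models*, J. Stat. Phys. **191** (2024).

[8] M. E. J. Newman and C. Moore, Phys. Rev. E **60**, 5068 (1999).

[9] J. P. Garrahan, Phys. Rev. E **89**, 030301 (2014).

[10] R. M. Turner, R. L. Jack and J. P. Garrahan, *Overlap and activity glass transitions in plaquette spin models with hierarchical dynamics*, Phys. Rev. E **92**, 022115 (2015).

[11] R. L. Jack and J. P. Garrahan, *Phase transition for quenched coupled replicas in a plaquette spin model of glasses*, arXiv:1508.06470.

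[12] P. Grassberger and I. Procaccia, Phys. Rev. A **28**, 2591 (1983).

[13] J.-P. Bouchaud and G. Biroli, J. Chem. Phys. **121**, 7347 (2004).

[14] T. R. Kirkpatrick, D. Thirumalai and P. G. Wolynes, Phys. Rev. A **40**, 1045 (1989).

[15] J. T. Chayes, L. Chayes, D. S. Fisher and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).

[16] R. B. Griffiths and D. Ruelle, Commun. Math. Phys. **23**, 169 (1971).

[17] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. **19**, 385 (2008).

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, Wiley (2006).
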